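# Increasing Stability from a Vanishing Aperture in a Strongly Scattering Random Medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kow and Wang showed that the Bayesian recovery of a potential from the impedance-to-Neumann map improves with the frequency $\kappa$, when the potential is weak and is enclosed by the measurement surface. Here the map is measured, at one frequency, on a probe of diameter about $\kappa^{\gamma-1}$ immersed in an unknown, weakly attenuating medium in $\mathbb R^3$. The prior places small inclusions with independent signs on a known lattice whose spacing is just below half a wavelength. The optical thickness of the unit ball lies between a constant and a small power of $\kappa$. For $3/4<\gamma<1$ and noise level at most $\kappa^{-18}$, we prove that the posterior identifies every inclusion in the unit ball, with overwhelming probability under the prior and the noise. For $\gamma<3/4$ it learns asymptotically nothing about most inclusions, at any polynomial noise level. In the Born approximation this failure occurs for every $\gamma<1$, so the stability is created by multiple scattering.

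## 1. Introduction

We study the recovery of a potential in $\mathbb R^3$ from measurements made at one high frequency $\kappa$ on a small probe. Fix $0<\gamma<1$, choose $\rho\in3\mathbb N+\frac32$ with $|\rho-\kappa^\gamma|\le3$, and put
$$O=(-\rho/\kappa,\rho/\kappa)^3,\qquad \Omega=\mathbb R^3\setminus\overline O .$$
With $\nu$ the normal pointing out of $\Omega$, consider
$$(\Delta+\kappa^2+i\kappa\sigma+q)u=0\ \text{ in }\Omega,\qquad \partial_\nu u-i\kappa u=g\ \text{ on }\partial O. \tag{1.1}$$
For $\sigma>0$ and bounded real $q$ there is a unique solution in $H^1(\Omega)$, and the *impedance-to-Neumann map* $g\mapsto\partial_\nu u$ is bounded on $L^2(\partial O)$; see Appendix B.

Let $\Lambda=3\mathbb Z^3$. Fix a bounded radial function $\phi\ge0$ with $\int\phi=1$, supported in the ball $B_b$. Here $b\le1/10$ is a small absolute constant, fixed in Lemma 5.2. We take
$$q_\omega(x)=\tau^{1/2}\kappa^{3/2}\sum_{z\in\Lambda\setminus\kappa O}\omega_z\,\phi(\kappa x-z),\qquad\omega_z\in\{-1,1\}. \tag{1.2}$$
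We write $\mathcal M_\omega$ for the corresponding map and $\mathcal M_0$ for the map with $q=0$. Under the prior $\Pi$ the signs are independent and uniform. The known parameters $\tau,\sigma$ may depend on $\kappa$, and satisfy
$$1\le\tau\le1/\sigma\le\kappa^\delta \tag{1.3}$$
for a small $\delta>0$. The mean free path is of order $1/\tau$ (Lemma 3.1). Thus (1.3) includes the kinetic regime $\tau=1$ and the diffusive regime $\tau=\kappa^\delta$.

We want to find the signs indexed by
$$\mathcal Z=\{z\in\Lambda\setminus\kappa O:\ |z|\le\kappa\},$$
that is, all inclusions centred in the unit ball. Their number is of order $\kappa^3$. The medium outside that ball is also unknown.

### 1.1. Stability of the inverse problem

**Theorem 1.1.** *Let $3/4<\gamma<1$. There is $\delta=\delta(\gamma,\phi)>0$ such that, under (1.3), there are sets $\mathcal G_\kappa$ with $\Pi(\mathcal G_\kappa)\ge1-C_N\kappa^{-N}$ for every $N$ and*
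$$\max_{z\in\mathcal Z}|\omega_z-\tilde\omega_z|\le2\kappa^3\,\|\mathcal M_\omega-\mathcal M_{\tilde\omega}\|_{L^2(\partial O)\to L^2(\partial O)}\qquad\text{for all }\omega,\tilde\omega\in\mathcal G_\kappa .$$

We compare this with earlier work. Increasing stability for a potential enclosed by the measurement surface is proved in [10], among other papers, and the linearized problem is analysed in [11]. Kow and Wang [12] obtained the Bayesian version for the impedance-to-Neumann map, following Abraham and Nickl [1]. Their hypothesis on the potential forces $\|q\|_\infty=O(\kappa)$, whereas (1.2) has size at least of order $\kappa^{3/2}$. Smooth media with caustics are treated in [17]. The partial data estimates in [6, 13] use a fixed part of the boundary, and assume that the remaining part is flat or that the potential is known near the boundary.

For random coefficients, [5] recovers the local strength of the covariance from high-frequency data, and [18] studies stability with high probability for the Calderón problem. It is known from time reversal that multiple scattering enlarges the effective aperture of an array [3, 7]. Imaging through unknown scattering media is studied experimentally and numerically in [2, 16]. We know of no earlier theorem that recovers the realization of such a medium, with polynomial stability, from a shrinking aperture at one frequency.

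### 1.2. Statistical model

We use the white noise model of [1, 12], taken on the Hilbert–Schmidt operators on $L^2(\partial O)$:
$$Y=\mathcal M_\omega-\mathcal M_0+\varepsilon\mathbb W. \tag{1.4}$$
In an orthonormal basis, each matrix entry is observed with an independent standard complex Gaussian error multiplied by $\varepsilon$. The *Born model* is obtained by replacing $\mathcal M_\omega-\mathcal M_0$ with its linearization in $q$ at $q=0$. Expectations below refer to the joint law of $Y$ and a ground truth $\omega^0\sim\Pi$.

### 1.3. Statistical inverse problem

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, let $0<\varepsilon\le\kappa^{-18}$. Then for every $N$,*
$$\mathbb E\,\Pi\big(\omega_z=\omega^0_z\text{ for all }z\in\mathcal Z\,\big|\,Y\big)\ge1-C_N\kappa^{-N}.$$

The next theorem shows that the exponent $3/4$ is optimal and that the nonlinearity is indispensable.

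**Theorem 1.3.** *Let $0<\gamma<1$, assume (1.3) with $\delta\le1/10$, and let $\varepsilon\ge\kappa^{-A}$ for a fixed $A$. Then, as $\kappa\to\infty$,*
$$\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathbb E\big|\mathbb E[\omega_z\,|\,Y]\big|^2\le\begin{cases}\kappa^{4\gamma-3+o(1)}&\text{in the model (1.4),}\\ \kappa^{3\gamma-3+o(1)}&\text{in the Born model.}\end{cases}$$
*Hence the expected proportion of signs found by any estimator is $1/2+o(1)$ if $\gamma<3/4$. In the Born model this holds for every $\gamma<1$.*

**Remark 1.4.** The powers $\kappa^3$ and $\kappa^{-18}$ have not been optimized, and the case $\gamma=3/4$ is not treated. Theorems 1.1 and 1.2 concern typical media and make no claim for every $\omega$. The proof rounds each estimated sign before using it, so it does not cover continuous priors.

### 1.4. Organization of the paper

The signs are found in order of their distance from the probe. The inclusions already found serve as a lens, which focuses waves from the probe on the next inclusion.

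Sections 2 and 3 contain estimates for the forward problem. Section 4 shows that enough coherent energy reaches every known inclusion. Section 5 constructs the focused waves, and Section 6 proves Theorems 1.1 and 1.2. Theorem 1.3 is proved in Appendix A, and the impedance problem is treated in Appendix B.

In Sections 2–4 we adapt the strategy of Black, Drogin and Hernández [4] for the Anderson model: dispersive bounds, concentration, and the self-consistent equations of [8]. The use of Schatten norms follows Frank and Sabin [9]. The order of reconstruction is that of successive cancellation in coding theory.

## 2. Resolvent estimates in terms of Hilbert–Schmidt norm

From now on we rescale space by $\kappa$. This does not change $\mathcal M_\omega$. The probe becomes $O=(-\rho,\rho)^3$, and the equation becomes $(H-V)u=0$, where
$$H=-\Delta-1-i\eta,\qquad V=\lambda\sum_w\omega_w\phi_w,\qquad\phi_w=\phi(\cdot-w),\qquad\eta=\sigma/\kappa,\qquad\lambda^2=\tau/\kappa .$$

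We fill the probe with inclusions carrying independent auxiliary signs, and put $G=(H-V)^{-1}$ on $L^2(\mathbb R^3)$. By Lemma B.1, the data allow us to evaluate $Gf$ in $O$ when $f$ is supported in $O$.

The kernel of $G$ is symmetric, $\operatorname{Im}G\ge0$, and $\|G\|_{H^{-1}\to H^1}\lesssim1/\eta$. Conjugation by $e^{a\cdot x}$ with $|a|=c\eta$ shows that $G$ decays at rate $c\eta$ off the diagonal (the Combes–Thomas estimate).

Call a quantity *negligible* if it is $O(\kappa^{-N})$ for every $N$. A field is then negligible at distance greater than $\kappa^{1+2\delta}$ from its source. In Sections 2–6 we delete the inclusions with $|w|>\kappa^3$. This changes $G$ negligibly on $B_{2\kappa^2}$.

**Notation.** We write $A\preceq B$ if $A\le\kappa^{C\delta}B$ for large $\kappa$, with $C$ depending only on $\phi$. For random quantities, an event of negligible probability may be excluded, uniformly in all parameters. The number $\delta$ is chosen last. Note that $\kappa^{-1/2}\le\lambda\preceq\kappa^{-1/2}$.

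All our random variables are bounded by powers of $\kappa$. For deterministic $B$ bounded below by a power of $\kappa$, the relation $A\preceq B$ is therefore equivalent to $\|A\|_{L^p}\le C_p\kappa^{C\delta}B$ for all $p$, with $C$ independent of $p$. Such bounds may be integrated, and they hold simultaneously for polynomially many indices.

Let $1_z$ be the indicator of the cell $z+[-\frac32,\frac32)^3$, and $\|u\|_z=\|1_zu\|_2$. We denote the $\ell^q$ norm of a sequence by $|\cdot|_q$, and its norm over $E\subset\Lambda$ by $|\cdot|_{q,E}$. For a function, $|u|_q$ is the norm of $(\|u\|_z)_z$. We write $\langle f,g\rangle=\int\bar fg$ and $e_\xi=e^{i\xi\cdot x}$.

Let $W$ be the Fourier multiplier with symbol
$$\mathsf w(\xi)=\big(\big||\xi|^2-1\big|+\eta_1\big)^{-1/2},\qquad\eta_1=\kappa^{-1+2\delta},$$
and put $\|u\|_X=\|W^{-1}u\|_2$ and $\|f\|_{X^*}=\|Wf\|_2$.

**Lemma 2.1.** *For every ball $B$ of radius $s\ge1$,*
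$$\|W\|^2\le\kappa^{1-2\delta},\qquad\|1_BW\|^2\lesssim s\log\kappa. \tag{2.1}$$
*Moreover,*
$$|u|_6\le|u|_4\preceq\|u\|_X,\qquad|u|_3\preceq\kappa^{1/6}\|u\|_X,\qquad\|WaW\|_{\rm HS}\preceq\|a\|_{L^{3/2}}. \tag{2.2}$$

*Proof.* The symbol is bounded outside $\frac12\le|\xi|\le2$. In that annulus, use polar coordinates, the Cauchy–Schwarz inequality in the radius, and $\int_{1/2}^2\mathsf w^2\lesssim\log\kappa$. The Fourier extension operator of a sphere of radius about one has norm $O(s^{1/2})$ into $L^2(B)$ (Agmon–Hörmander) and $O(1)$ into $L^4(\mathbb R^3)$ (Stein–Tomas). This gives (2.1) and the $\ell^4$ bound. The $\ell^3$ bound follows by interpolation with $\ell^2$.

For radial functions on $\mathbb R^3$,
$$(f*g)(\xi)=\frac{2\pi}{|\xi|}\iint_{|s-t|\le|\xi|\le s+t}f(s)g(t)\,st\,ds\,dt .$$
Splitting $\mathsf w^2$ at $|\xi|=2$, we obtain $\mathsf w^2*\mathsf w^2\lesssim|\xi|^{-1}\log^2\kappa$. Hence $\|WaW\|_{\rm HS}^2\preceq\int|\hat a|^2|\xi|^{-1}d\xi$, and the Hardy–Littlewood–Sobolev inequality finishes the proof. □

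Put $\mathsf g_{yw}=\|1_yG1_w\|_{\rm HS}$. For a nonnegative sequence $a$, put $(\Gamma a)_y=(\sum_w\mathsf g_{yw}^2a_w^2)^{1/2}$.

**Lemma 2.2.** *Outside one event of negligible probability, for all $z$ and $a$,*
$$\|G\|_{X^*\to X}\preceq1,\qquad|\mathsf g_{\cdot z}|_4\preceq1,\qquad|\Gamma a|_2\preceq\kappa^{1/2}|a|_2,\qquad|\Gamma a|_6\preceq|a|_3 .$$

*Proof.* Let $A_w=\lambda W\phi_wW$. The $\phi_w$ have disjoint supports, so (2.1) gives $\|\sum A_w^2\|\lesssim\kappa^{-\delta}\log\kappa$. Also $\operatorname{tr}\sum A_w^2\le\kappa^{10}$ by (2.2). The noncommutative Khintchine inequality [15, §9.8] states that
$$\mathbb E\operatorname{tr}\Big(\sum\omega_wA_w\Big)^{2p}\le C_p\operatorname{tr}\Big(\sum A_w^2\Big)^p .$$
Taking $p$ large, we get $\|WVW\|\le1/4$ outside an event of negligible probability.

For $u=Gf$ we have $(-\Delta-1-i\eta_1)u=f+Vu-i(\eta_1-\eta)u$. Therefore
$$\|u\|_X\le\sqrt2\,\big(\|f\|_{X^*}+\tfrac14\|u\|_X+\eta_1^{1/2}\|u\|_2\big).$$
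Since $\eta\|u\|_2^2\le\|f\|_{X^*}\|u\|_X$ and $\eta_1/\eta\le\kappa^{3\delta}$, the first bound follows.

To treat point sources, let $E_x$ be $(4\pi|\cdot-x|)^{-1}$ smoothly cut off to $B(x,1)$. Then $HE_x=\delta_x-f_x$, where $f_x$ is deterministic, supported in $B(x,1)$ and bounded in $L^2$. Thus
$$G\delta_x=E_x+Gf_x+GVE_x,\qquad\|GVE_x\|_X\preceq\lambda,\qquad\mathsf g_{yz}^2=\int1_z(x)\|G\delta_x\|_y^2\,dx. \tag{2.3}$$
Lemma 2.1 and Minkowski's inequality give $|\mathsf g_{\cdot z}|_4\preceq1$ and $|\mathsf g_{\cdot z}|_2\preceq\kappa^{1/2}$. The latter implies the third bound.

Finally, identify nonnegative sequences with functions constant on cells. Writing $G=W(W^{-1}GW^{-1})W$, we find
$$\sum_yc_y(\Gamma a)_y^2=\|c^{1/2}Ga\|_{\rm HS}^2\preceq\|WcW\|_{\rm HS}\|Wa^2W\|_{\rm HS}\preceq|c|_{3/2}\,|a|_3^2 .$$
Duality gives the last bound. □

For a function $F$ of the signs, let $F^w$ be its value with $\omega_w$ reversed, and let $\partial_wF=\frac12\omega_w(F-F^w)$. Then
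$$\mathbb E[\omega_wF]=\mathbb E\,\partial_wF,\qquad\partial_w(F_1F_2)=(\partial_wF_1)F_2+F_1^w\,\partial_wF_2 .$$
The resolvent identity gives
$$\partial_wG=Gt_wG,\qquad G^w=G-2\omega_wGt_wG,\qquad t_w=\lambda\phi_w-2\lambda^2\omega_w\phi_wG^w\phi_w. \tag{2.4}$$
The operator $t_w$ acts within the cell of $w$, and $\|t_w-\lambda\phi_w\|\preceq\lambda^2$.

Pisier's inequality [14] states that a function $F$ of $n\ge2$ independent signs, with values in any Banach space, satisfies
$$\|F-\mathbb EF\|_{L^p}\le C\log n\,\Big\|\sum_i\epsilon_i\partial_iF\Big\|_{L^p},$$
where the $\epsilon_i$ are new independent signs. Put $S_y(u)=(\sum_i\|\partial_iu\|_y^2)^{1/2}$, where the sum is over all signs on which $u$ depends. Together with the Khintchine–Kahane inequality, Pisier's inequality gives
$$\big\||u-\mathbb Eu|_{q,E}\big\|_{L^p}\le C_{p,q}\log\kappa\,\big\||S(u)|_{q,E}\big\|_{L^p}\qquad(2\le p,q<\infty). \tag{2.5}$$
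We also use the corresponding bound for scalar and Hilbert space valued functions.

## 3. Priors' properties

Let $G_+$ be convolution with $e^{i|x|}/4\pi|x|$. Put $\mu=\frac1{27}\langle\phi e_\theta,G_+(\phi e_\theta)\rangle$, which does not depend on $\theta\in S^2$. Then
$$\operatorname{Im}\mu=\frac1{27\cdot16\pi^2}\int_{S^2}\hat\phi(\theta'-\theta)^2\,d\theta'>0. \tag{3.1}$$
The operator $M=(H-\lambda^2\mu)^{-1}$ is convolution with $e^{ik|x|}/4\pi|x|$, where $k^2=1+i\eta+\lambda^2\mu$ and $\operatorname{Im}k>0$. The mean free path is
$$\ell=(2\operatorname{Im}k)^{-1}\asymp\kappa/\tau,$$
and $|k-1|\lesssim1/\ell$. From its symbol, $\|M\|_{X^*\to X}\preceq1$. In the next two lemmas, $N$ is deterministic and bounded below by a power of $\kappa$.

**Lemma 3.1.** *Let $f$ be a polynomially bounded random source supported in $B_{2\kappa^{3/2}}$, depending on $\omega$ and possibly on further independent signs. If $u=Gf$ satisfies $\|u\|_X\preceq N$, then*
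$$\Big\|\mathbb Eu-M\Big(\mathbb Ef+\lambda\sum_w\phi_w\mathbb E[G^w\partial_wf]\Big)\Big\|_X\preceq\lambda N. \tag{3.2}$$

*Proof.* By (2.4) and Lemma 2.2, $S_y(Gf_x)\preceq\lambda|\mathsf g_{y\cdot}|_4|Gf_x|_4\preceq\lambda$. So (2.3) and (2.5) give $\|1_w(G-\mathbb EG)1_w\|\preceq\lambda$.

Put $\Theta=\phi(\mathbb EG)\phi$, and let $\Theta_w$ be its translate to $w$. By stationarity of the untruncated medium,
$$\|\lambda\phi_wGt_w-\lambda^2\Theta_w\|\preceq\lambda^3\qquad(|w|\le\kappa^2).$$
At the other sites $u$ is negligible. We have
$$H\mathbb Eu=\mathbb Ef+\lambda\sum_w\phi_w\mathbb E\,\partial_wu,\qquad\partial_wu=Gt_wu+G^w\partial_wf .$$
Hence, with $\Sigma=\lambda^2\sum_{w\in\Lambda}\Theta_w$,
$$(H-\Sigma)\mathbb Eu=\mathbb Ef+\lambda\sum_w\phi_w\mathbb E[G^w\partial_wf]+e,\qquad\|e\|_{X^*}\preceq\kappa^{1/2}\lambda^3\kappa^{1/2}N\preceq\lambda N. \tag{3.3}$$

By Poisson summation, $\Sigma$ couples only frequencies that differ by an element of $\frac{2\pi}3\mathbb Z^3$. Since $2.08<2\pi/3$, its compression to the shell $||\xi|-1|\le0.04$ is the multiplier $\lambda^2\mu_\Theta(\xi)$, where $\mu_\Theta(\xi)=\frac1{27}\langle e_\xi,\Theta e_\xi\rangle$. We have $\|\mu_\Theta\|_{C^1}\preceq1$ and $\|\Sigma\|\preceq\lambda^2$, and $\mathsf w\lesssim1$ off the shell. Consequently
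$$\|\Sigma-\lambda^2\mu_\Theta(D/|D|)\|_{X\to X^*}\preceq\lambda^2\kappa^{1/2}\preceq\lambda .$$
Because $\operatorname{Im}\mu_\Theta\ge0$, the multiplier $M_\Theta=(H-\lambda^2\mu_\Theta(D/|D|))^{-1}$ has norm $\preceq1$ from $X^*$ to $X$. Thus (3.3) proves (3.2) with $M_\Theta$ in place of $M$.

Applying this to deterministic sources gives $\|\Theta-\phi M_\Theta\phi\|\preceq\lambda$. In polar coordinates, a matrix element of $\phi M_\Theta\phi$ is an average over $\theta$ of integrals $\int_0^\infty(t^2-\zeta_\theta)^{-1}a_\theta(t)\,dt$. Here $a_\theta$ is smooth, uniformly near $t=1$, while $\operatorname{Im}\zeta_\theta>0$ and $|\zeta_\theta-1|\preceq\lambda^2$. Such Cauchy integrals are Lipschitz in $\zeta_\theta$ up to the real axis, so $\|\phi(M_\Theta-G_+)\phi\|\preceq\lambda^2$. It follows that $|\mu_\Theta-\mu|\preceq\lambda$ on $S^2$, and hence $\|M_\Theta-M\|_{X^*\to X}\preceq\lambda$. □

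The next lemma says that fluctuations spread evenly over the $\kappa^3$ available cells. This is what makes the optimal exponent accessible.

**Lemma 3.2.** *Let $u$ be a random field, and let $s,T$ be nonnegative random sequences such that*
$$S(u)\preceq A+T,\qquad A=\lambda\,\Gamma\big((\|u\|_w+s_w)_w\big).$$
*If $|u|_2+|s|_2\preceq\kappa^{1/2}N$ and $|\mathbb Eu|_3+|s|_3+|T|_3\preceq N$, then*
$$|A|_6\preceq\lambda N,\qquad|A|_4\preceq\kappa^{-1/4}N .$$

*Proof.* Lemma 2.2 gives $|A|_2\preceq\kappa^{1/2}N$ and $|A|_6\preceq\lambda(|u|_3+N)$. Let $x=\||u|_3\|_{L^p}$. From (2.5) and $|A|_3^2\le|A|_2|A|_6$ we get
$$x\le C_p\kappa^{C\delta}\big(N+N^{1/2}(x+N)^{1/2}\big).$$
Hence $|u|_3\preceq N$, and so $|A|_6\preceq\lambda N$. Finally, $|A|_4\le|A|_2^{1/4}|A|_6^{3/4}$. □

Put $\alpha_z=\rho/(\rho+|z|)$.

**Proposition 3.3.** *For $|z|\le\kappa^{3/2}$,*
$$|\mathsf g_{\cdot z}|_3\preceq1,\qquad\rho^{-1/2}\|1_{B_\rho}G1_z\|_{\rm HS}\preceq\alpha_z .$$

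*Proof.* Let $u=Gf_x$ with $x$ in the cell of $z$. Lemma 3.1 gives $\|\mathbb Eu-Mf_x\|_X\preceq\lambda$. Moreover
$$\|Mf_x\|_y\lesssim m_{yz}:=\langle y-z\rangle^{-1}e^{-|y-z|/2\ell},\qquad|m_{\cdot z}|_3\preceq1 .$$
So Lemma 3.2 applies with $N=1$ and $s=T=0$. With (2.5) it yields
$$\|u\|_y\le Cm_{yz}+e_y,\qquad|e|_2\preceq\kappa^{1/2},\qquad|e|_6\preceq\kappa^{-1/2}.$$
By (2.3), $\mathsf g_{yz}$ has a bound of the same form. Interpolation gives $|e|_3\preceq1$, which proves the first claim, and $|e|_4\preceq\kappa^{-1/4}$.

For the second claim we may assume $|z|\le\kappa^{1+3\delta}$, since otherwise the left side is negligible. Let $|y|\le2\rho$. Inserting the preceding bounds for both factors and using Hölder's inequality, we get
$$S_y(u)^2\preceq\lambda^2\sum_w\mathsf g_{yw}^2\|u\|_w^2\preceq\lambda^2\big(\langle y-z\rangle^{-1}+\kappa^{-1}\big)\preceq\langle y-z\rangle^{-2}.$$
So on $B_\rho$ the field $G\delta_x$ is the sum of a field with cell norms $\preceq\langle y-z\rangle^{-1}$ and a field of $X$ norm $\preceq\lambda$. The first contributes $\preceq\alpha_z$. By (2.1), the second contributes $\preceq\lambda\preceq\alpha_z$. □

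## 4. Illumination of the known region

Fix $r\in[\rho,\kappa]$. Let $\mathcal K=\{w\in\Lambda:|w|<r\}$ and $\mathcal U=\Lambda\setminus\mathcal K$. Let $\omega'$ agree with $\omega$ on $\mathcal K$ and be an independent copy elsewhere. Primed objects are those built from $\omega'$. Define
$$\mathsf B=\rho^{-1}1_{B_\rho},\qquad K=G\mathsf BG'^*,\qquad\mathcal I=\mathbb EK,\qquad Q[f]=\langle\bar f,\mathcal I\bar f\rangle .$$
Conditioning on the signs in $\mathcal K$ shows that $\mathcal I\ge0$.

By (2.1), Lemma 2.2 and Proposition 3.3, the operators $K1_z$ and $K^*1_z$ have Hilbert–Schmidt norm $\preceq\alpha_z$ from $L^2$ to $X$, for $z\in\mathcal K$. Also $\|1_zK1_z\|\preceq\alpha_z^2$. In particular, the sequences $\|1_wK1_z\|_{\rm HS}$ and $\|1_zK1_w\|_{\rm HS}$ have $\ell^4_w$ norm $\preceq\alpha_z$.

By (2.4), the derivative of $1_zK1_z$ in a sign at $w$ has Hilbert–Schmidt norm
$$\preceq\lambda\mathsf g_{zw}\|1_wK1_z\|_{\rm HS}+\lambda\|1_zK1_w\|_{\rm HS}\,\mathsf g'_{wz}+\lambda^2\mathsf g_{zw}\mathsf g'_{wz}.$$
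We have $\alpha_z\gtrsim\kappa^{-1/4}$ on $\mathcal K$. Hölder's inequality and (2.5) therefore give $\|1_z(K-\mathcal I)1_z\|\preceq\lambda\alpha_z$. Using (2.4) again,
$$\big\|\lambda\phi_wG^w\mathsf BG'^*t_w'^*-\lambda^2\phi_w\mathcal I\phi_w\big\|\preceq\lambda^3\alpha_w\qquad(w\in\mathcal K). \tag{4.1}$$

Put
$$J(w,\theta)=Q[\phi_we_\theta]\ge0,\qquad p(x)=\frac{e^{-|x|/\ell}}{16\pi^2|x|^2},\qquad\theta_{zx}=\frac{x-z}{|x-z|}.$$
Define a positive measure $\mathfrak m_z$ on $S^2$ by
$$\int\varphi\,d\mathfrak m_z=\frac1\rho\int_{B_\rho}p(x-z)\varphi(\theta_{zx})\,dx+\lambda^2\sum_{w\in\mathcal K\setminus\{z\}}p(w-z)J(w,\theta_{zw})\varphi(\theta_{zw}). \tag{4.2}$$

**Lemma 4.1.** *If $z\in\mathcal K$, $f=1_zf$ and $\|f\|_2\le1$, then*
$$\Big|Q[f]-\int|\hat f|^2\,d\mathfrak m_z\Big|\preceq\kappa^{-1/4}\alpha_z^2 .$$

*Proof.* Splitting the sums at $|w|=|z|/2$ gives
$$\sum_{w\in\mathcal K}\alpha_w^2\langle w-z\rangle^{-3}\preceq\alpha_z^2,\qquad\sum_{w\in\mathcal K}\alpha_w^2\langle w-z\rangle^{-2}\preceq\kappa\alpha_z^2. \tag{4.3}$$

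Let $v=G'^*\bar f$. Apply Lemma 3.1 to the source $\mathsf Bv$, with $N=\alpha_z$. Its derivative in $\omega_w$ is $\mathsf BG'^*t_w'^*v$ for $w\in\mathcal K$, and zero otherwise. Pair (3.2) with $\bar f$ and use (4.1). The error caused by (4.1) is at most of order
$$\lambda^3\sum_{w\in\mathcal K}\alpha_w\langle w-z\rangle^{-1}\|v\|_w\preceq\lambda^3\kappa\alpha_z\preceq\lambda\alpha_z .$$
By Lemma 3.1, $\|\mathbb Ev-\overline{Mf}\|_X\preceq\lambda$. By (2.1) and (4.3), replacing $\mathbb Ev$ with $\overline{Mf}$ also costs $\preceq\lambda\alpha_z$. We obtain
$$\Big|Q[f]-\rho^{-1}\|Mf\|_{L^2(B_\rho)}^2-\lambda^2\sum_{w\in\mathcal K}Q[\phi_wMf]\Big|\preceq\lambda\alpha_z\preceq\kappa^{-1/4}\alpha_z^2 .$$

In the cell of $w$, with $d=|w-z|\ge10$, the explicit kernel of $M$ gives
$$Mf=\frac{e^{i(k-1)d}}{4\pi d}\,\hat f(\theta_{zw})\,e_{\theta_{zw}}+O(d^{-2}).$$
Insert this in the preceding estimate. By (4.3), the remainders and the cells with $d<10$ contribute $\preceq(\rho^{-1}+\lambda^2)\alpha_z^2$. □

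**Lemma 4.2.** *For every $z\in\mathcal K$ we have $\alpha_z^2\preceq\mathfrak m_z(S^2)$.*

*Proof.* Let $A$ be a large constant, chosen below. We have $\rho\le\ell$ when $\delta$ is small. If $|z|\le A\ell$, the first term in (4.2) has mass at least $c_A\alpha_z^2$, which proves the claim. Since $\hat\phi\ge0.98$ on $|\xi|\le2$, Lemma 4.1 also gives
$$J(z,\theta)\ge c_A'\rho^2\kappa^{-2}\qquad(z\in\mathcal K,\ |z|\le A\ell). \tag{4.4}$$

We may now assume $r>A\ell$. Define
$$(P\Phi)(z,\theta)=\lambda^2\sum_{w\in\Lambda\setminus\{z\}}p(w-z)\,\hat\phi(\theta_{zw}-\theta)^2\,\Phi(w,\theta_{zw}).$$
Lemma 4.1 gives
$$J\ge P(1_{\mathcal K}J)-\kappa^{-1/5}\alpha_z^2\qquad\text{on }\mathcal K\times S^2. \tag{4.5}$$

Replace the sum defining $P$ by an integral. By (3.1), the result is a multiple of the transition operator of a random flight, and the factor is
$$\lambda^2\ell\operatorname{Im}\mu=1-\eta\ell+O(\lambda^2).$$
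The flight chooses $\theta'$ with density proportional to $\hat\phi(\theta'-\theta)^2$ and moves to $z+t\theta'$, where $t$ is exponential with mean $\ell$. By symmetry $\mathbb E\theta'=c_0\theta$, and $|c_0|\le1/2$. Hence
$$m=z+\frac{c_0\ell}{1-c_0}\,\theta$$
has centred increments, and $|m-z|\le\ell$. The increments have covariance comparable to $\ell^2I$ and exponential tails on the scale $\ell$.

Let $\Phi=c_A'\rho^2\kappa^{-2}(1+|m|^2/\ell^2)^{-a}$. By Taylor's formula, when $|m|\ge\ell$, one step multiplies its expectation by at least
$$1+(ca^2-Ca)\,\ell^2|m|^{-2}-C_a\ell^3|m|^{-3}.$$
Assumption (1.3) gives $\eta\ell\lesssim\ell^2\kappa^{-2}$. For both $\Phi$ and the constant function $1$, the relative error between the sum and the integral is $O(\ell^{-1}\log\kappa)$. Choosing first $a$ and then $A$ large, we get
$$P1\le1+\kappa^{-1/2},\qquad P\Phi\ge(1+\ell^2\kappa^{-2})\Phi\quad\text{for }A\ell\le|z|\le\kappa. \tag{4.6}$$

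Let $\Phi_*$ be the value of $\Phi$ at $|m|=r-\ell$, and put $D=\Phi-\Phi_*-1_{\mathcal K}J$. Then $D\le0$ outside $\mathcal K$, and also for $|z|\le A\ell$ by (4.4). Suppose that $D$ has a positive maximum $D_0$. At the maximum point $D_0+\Phi_*\le\Phi$, and (4.5) and (4.6) give
$$(1+\kappa^{-1/2})(D_0+\Phi_*)\ge P(D+\Phi_*)\ge D_0+\Phi_*+\ell^2\kappa^{-2}\Phi-\kappa^{-1/5}\alpha_z^2 .$$
This is impossible for small $\delta$, because $\kappa\preceq\ell$ and $\alpha_z^2\preceq\Phi$ at that point.

Thus $J\ge\Phi-\Phi_*$ on $\mathcal K$. In particular, $\rho^2\kappa^{-2}\preceq J(w,\theta)$ for $|w|\le r-3\ell$. Each $z\in\mathcal K$ with $|z|>A\ell$ has at least $c\ell^3$ such sites within distance $5\ell$. The second term in (4.2) now gives $\alpha_z^2\preceq\rho^2\kappa^{-2}\preceq\mathfrak m_z(S^2)$. □

## 5. Tests

Fix $z_*\in\mathcal Z$ and take $r=|z_*|$ in Section 4. Use orthonormal coordinates $(x',x_3)$ centred at $z_*$, with third axis in the direction $z_*/r$. Put $h=\kappa^{-2\delta}$.

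A *profile* is a smooth function $\psi$ on $\mathbb R^2$, supported in $|\xi'|^2\le1-h^2$, with $\|\psi\|_{C^{30}}\preceq1$. It defines a free wave that travels outwards and focuses at $z_*$:
$$U_\psi=\int e^{i\xi'\cdot x'+ix_3\sqrt{1-|\xi'|^2}}\,\psi(\xi')\,d\xi' .$$
By the Stein–Tomas theorem, $|U_\psi|_4\preceq1$. We first show that products of such waves isolate one inclusion.

**Lemma 5.1.** *There are $\preceq1$ profiles $\psi_i$ and numbers $|a_{ij}|\preceq1$ such that*
$$\sum_{y\in\Lambda}\Big|\operatorname{Re}\sum_{i,j}a_{ij}\int\phi_yU_{\psi_i}U_{\psi_j}-\delta_{yz_*}\Big|^2\lesssim h .$$

*Proof.* The cube $[-\pi/3,\pi/3]^3$ lies inside $B_{1.9}$. Choose a real even function $\hat\Psi\in C_c^\infty(B_{1.9})$ such that the $\frac{2\pi}3\mathbb Z^3$-periodization of $\hat\Psi\hat\phi$ equals $27$. Centring $\Psi$ at $z_*$, we have $\int\phi_y\Psi=\delta_{yz_*}$.

Let $\hat\Psi_+=2\hat\Psi\,\chi_+(\xi_3/h)$, where $\chi_+$ is smooth, vanishes on $(-\infty,6]$ and equals $1$ on $[7,\infty)$. Then $\|\operatorname{Re}\Psi_+-\Psi\|_2^2\lesssim h$.

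The map $(\theta,\tilde\theta)\mapsto\xi=\theta+\tilde\theta$ sends surface measure on $S^2\times S^2$ to $2\pi|\xi|^{-1}d\xi$ on $B_2$. Its fibres are circles carrying the uniform measure. Take a smooth $\chi_1\ge0$ supported in $[-1,1]$ with $\chi_1(0)=1$. The average $n(\xi)$ of $\chi_1((\theta_3-\tilde\theta_3)/h)$ over a fibre is at least $ch$. Therefore
$$\Psi_+=\iint a(\theta,\tilde\theta)\,e_{\theta+\tilde\theta}\,d\theta\,d\tilde\theta,\qquad a=\frac{|\xi|\,\hat\Psi_+(\xi)}{(2\pi)^4n(\xi)}\,\chi_1\Big(\frac{\theta_3-\tilde\theta_3}h\Big).$$
Here $\|a\|_{C^1}\preceq1$, and $\theta_3,\tilde\theta_3\ge2h$ on the support of $a$.

Use a smooth partition of unity on $S^2$ at scale $h^C$, with $C$ a large absolute constant. It approximates $a$ uniformly within $h$ by a sum of $\preceq1$ products of functions of $\theta$ and of $\tilde\theta$. Each factor defines a profile. Since $|\xi|^{-1}\in L^2(B_2)$, the resulting error in $\Psi_+$ is $O(h)$ in $L^2$. The lemma follows from $\sum_y|\int\phi_yF|^2\lesssim\|F\|_2^2$. □

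Next we generate $U_\psi$ by sources located at the known inclusions.

**Lemma 5.2.** *For every profile $\psi$ there are deterministic numbers $c_w$, $w\in\mathcal K$, with $|c_w|\preceq\kappa^{1/2}\rho^{-2}$, such that*
$$u_0=M\sum_{w\in\mathcal K}\lambda c_w\,\phi_w\,\mathcal I(\phi_w)$$
*satisfies $\|u_0\|_X\preceq1$ and $|u_0-U_\psi|_4\preceq\kappa^{-1/8}$.*

*Proof.* *Step 1: a continuous source.* Let $\tilde U$ be $U_\psi$ with $\sqrt{1-|\xi'|^2}$ replaced by $\sqrt{k^2-|\xi'|^2}$. Put $L=h^2r/100$, so that $r\preceq L\lesssim h\ell$.

The difference of the two square roots has $C^{30}$ norm $\preceq1/\kappa$, and its imaginary part lies between $c/\ell$ and $C/(h\ell)$. For $x_3\ge-2L$, the extra exponential factor may therefore be absorbed into the profile. Stationary phase gives
$$|\tilde U|+|\nabla\tilde U|\preceq\langle x-z_*\rangle^{-1}\qquad(x_3\ge-2L),$$
and the same bound holds everywhere for $U_\psi$. If $|x_3|\le2L$ and $|x'|\ge4L/h$, the phase is nonstationary and the bound improves to $|x'|^{-20}$.

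Let $u_1=\chi(x_3/L)\tilde U$, where $\chi$ is smooth, vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. For $|x-z_*|\le\kappa^{1/2}$ we have $|u_1-U_\psi|\preceq\kappa^{-1/2}$. With the decay just proved, this gives $|u_1-U_\psi|_4\preceq\kappa^{-1/8}$.

We have $u_1\in H^2$, and $(H-\lambda^2\mu)u_1$ is supported in $-2L\le x_3\le-L$. Let $F$ be its restriction to
$$Z=\{-2L\le x_3\le-L,\ |x'|\le4L/h\}\subset B_{r-L/2}.$$
The discarded part has $L^2$ norm at most $\kappa^{-5}$. Thus
$$\|u_1-MF\|_X\le\kappa^{-4},\qquad|F|\preceq r^{-2},\qquad\|F\|_2\preceq r^{-1/2},\qquad\|F\|_{X^*}\preceq1 .$$

*Step 2: transfer to the lattice.* For $w\in\mathcal K$, put $j_w=\phi_w\,\mathcal I(\phi_w)/Q[\phi_w]$. By Lemmas 4.1 and 4.2, $\alpha_w^2\preceq Q[\phi_w]$, and $Q[\varsigma\phi_w]\le2Q[\phi_w]$ for every function $\varsigma$ with $|\varsigma|\le1$. The Cauchy–Schwarz inequality for $Q$ gives
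$$\int j_w=1,\qquad\|j_w\|_1\le2,\qquad\|j_w\|_2\preceq1 .$$

Fix a Schwartz function $\chi_0$ with $\hat\chi_0=1$ on $B_{1.02}$ and $\operatorname{supp}\hat\chi_0\subset B_{1.04}$. For a finite measure $j$, let
$$\mathcal Sj=27\sum_{y\in\Lambda}(\chi_0*j)(y)\,\delta_y .$$
Poisson summation shows that $\widehat{\mathcal Sj}=\hat j$ on $B_{1.02}$. We identify measures on $\Lambda$ with sequences, and set
$$\mathcal Td=\mathcal S\sum_{w\in\mathcal K}d_w(j_w-\delta_w).$$
The matrix of $\mathcal T$ is bounded by $C_0b\langle y-w\rangle^{-30}$, with $C_0$ absolute. We fix $b$ so small that $\mathcal T$ has norm at most $1/2$ on $\ell^\infty$ with weight $(1+\operatorname{dist}(y,Z))^{20}$. This choice does not depend on $Z$.

The equation $d+\mathcal Td=\mathcal SF$ then has a solution with $|d_y|\preceq r^{-2}(1+\operatorname{dist}(y,Z))^{-20}$. On $B_{1.02}$, the Fourier transforms of $F$ and of $\sum_{\mathcal K}d_wj_w$ differ by at most $\sum_{\mathcal U}|d_w|\le\kappa^{-5}$. Outside that ball $\mathsf w\lesssim1$, and both functions have $L^2$ norm $\preceq r^{-1/2}$. Hence
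$$\Big\|F-\sum_{w\in\mathcal K}d_wj_w\Big\|_{X^*}\preceq r^{-1/2}.$$
Take $c_w=d_w/(\lambda Q[\phi_w])$, and use $\alpha_w\ge\rho/2r$. □

The next proposition is the main step. It shows that these waves can be launched from the probe, using only the signs in $\mathcal K$.

**Proposition 5.3.** *For every profile $\psi$ there is a source $f_\psi$, supported in $B_\rho$ and depending only on $\omega'$, such that*
$$\|f_\psi\|_2\preceq1,\qquad|Gf_\psi-U_\psi|_{4,\mathcal U}\preceq\kappa^{3/4}\rho^{-1}+\kappa^{-1/12}.$$

*Proof.* Extend the $c_w$ of Lemma 5.2 by zero, and define
$$g=\sum_wc_w\big(\omega_w\phi_w-\lambda\phi_w\,(\mathbb EG^*)(\phi_w)\big),\qquad v=G'^*g,\qquad f_\psi=\mathsf Bv,\qquad u=Gf_\psi .$$
Put $\beta=(r\kappa)^{1/2}\rho^{-2}$, so that $|c|_q\preceq\beta r^{3/q-1/2}$.

*Step 1: the field $v$.* The Khintchine–Kahane inequality and (2.1) give $\|g\|_{X^*}\preceq|c|_2$. Apply the complex conjugate of Lemma 3.1 to $v$. The two source terms in (3.2) cancel by the definition of $g$. Thus
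$$\|v\|_X\preceq\beta r,\qquad\|\mathbb Ev\|_X\preceq\lambda\beta r. \tag{5.1}$$
By (2.4), the derivative of $v$ in $\omega'_w$ is
$$G'^*t_w'^*v+c_w(G'^w)^*\phi_w=G'^*1_wb_w,\qquad\|b_w\|_2\preceq s_w:=\lambda\|v\|_w+|c_w|. \tag{5.2}$$

Apply Lemma 3.2 to $v$, with $|c|/\lambda$ as the additional sequence, $T=0$ and $N=\beta(r\kappa)^{1/2}$. Together with (2.5) and (5.1), it gives $|v|_6\preceq\beta r^{1/2}$. Consequently
$$|s|_2\preceq\beta r,\qquad|s|_6\preceq\beta,\qquad|s|_3\preceq\beta r^{1/2}. \tag{5.3}$$
By Proposition 3.3, $S_y(v)\preceq|\mathsf g'_{y\cdot}|_3|s|_6\preceq\beta$ for $|y|\le\kappa^{3/2}$. In the other cells $v$ is negligible. Hence $\sup_y\|v-\mathbb Ev\|_y\preceq\beta$. With (5.1) and (2.1), this yields
$$\rho^{-1/2}\|v\|_{L^2(B_\rho)}\preceq\rho\beta,\qquad\|u\|_X\preceq\rho\beta,\qquad\|f_\psi\|_2\preceq\rho^{1/2}\beta\le1. \tag{5.4}$$

Regarding $s$ as a multiplication operator, we also have
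$$\|sW\|\preceq\beta. \tag{5.5}$$
Indeed, $s_w\le\lambda\|v-\mathbb Ev\|_w+|c_w|+\lambda\|\mathbb Ev\|_w$. For the first two terms use (2.1). For the third use (5.1) and the bound $\|aW\|\preceq|a|_4$, which follows from (2.2).

*Step 2: the mean of $u$.* Apply Lemma 3.1 to $\mathsf Bv$ and insert (5.2). For $w\in\mathcal K$ we have $\mathbb E[G^w\mathsf B(G'^w)^*]=\mathcal I$. So the second term of (5.2) produces exactly $u_0$. By (4.1), the first term produces a source of $X^*$ norm
$$\preceq\kappa^{1/2}\big(\lambda^2\|\mathbb Ev\|_2+\lambda^3\kappa^{1/2}\beta r\big)\preceq\lambda\beta r .$$
The source $\mathsf B\mathbb Ev$ has the same bound, and so does the error $\lambda\rho\beta$ in (3.2). Therefore
$$\|\mathbb Eu-u_0\|_X\preceq\lambda\beta r\preceq\kappa^{3/2}\rho^{-2}. \tag{5.6}$$
In particular $|\mathbb Eu|_3\preceq\kappa^{1/6}$.

*Step 3: the fluctuation of $u$.* By (2.4) and (5.2), the derivative of $u$ in a sign at $w$ is a sum of some of the terms
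$$Gt_wu,\qquad-2\omega_wGt_wK1_wb_w,\qquad K1_wb_w .$$
Thus $S(u)\preceq A+T$, with $A$ as in Lemma 3.2 and $T_y=\|1_yKs\|_{\rm HS}$. Proposition 3.3 and (5.5) give, for $|y|\le\kappa^{3/2}$,
$$T_y\le\rho^{-1/2}\|1_yG1_{B_\rho}\|_{\rm HS}\cdot\rho^{-1/2}\|1_{B_\rho}G'^*s\|\preceq\alpha_y\beta=\frac{\rho\beta}{\rho+|y|}.$$
The other cells contribute negligibly. Hence
$$|T|_3\preceq\rho\beta,\qquad|T|_{4,\mathcal U}\preceq\rho\beta r^{-1/4}\le\kappa^{3/4}\rho^{-1}.$$
By (5.3) and (5.4), Lemma 3.2 applies with $N=\rho\beta+\kappa^{1/6}\le\kappa/\rho+\kappa^{1/6}$. It gives
$$|A|_4\preceq\kappa^{3/4}\rho^{-1}+\kappa^{-1/12}.$$
Now (2.5), (5.6) and Lemma 5.2 finish the proof. □

## 6. Posterior contraction

*Proof of Theorems 1.1 and 1.2.* We first recover one sign, assuming that the signs in $\mathcal K$ are given. Take $\psi_i$ and $a_{ij}$ from Lemma 5.1, and put $f_i=f_{\psi_i}$ and $u_i=Gf_i$. Define
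$$\Xi(\omega,\omega')=\lambda^{-1}\operatorname{Re}\sum_{i,j}a_{ij}\int f_i\,Gf_j .$$
For $y\in\mathcal U$ the sources do not depend on $\omega_y$. By (2.4) and the symmetry of $G$,
$$\partial_y\Xi=\lambda^{-1}\operatorname{Re}\sum_{i,j}a_{ij}\int u_i\,t_yu_j .$$
Recall that $\|\lambda^{-1}t_y-\phi_y\|\preceq\lambda$. Lemma 5.1, Proposition 5.3 and Hölder's inequality show that, outside an event of negligible probability,
$$\Big(\sum_{y\in\mathcal U}|\partial_y(\Xi-\omega_{z_*})|^2\Big)^{1/2}\le C\kappa^{-\delta}+\kappa^{C\delta}\big(\kappa^{3/4-\gamma}+\kappa^{-1/12}\big).$$
Since $\gamma>3/4$, we can fix $\delta$ so small that the right side is $O(\kappa^{-\delta})$ and all earlier smallness conditions hold.

Apply the scalar form of (2.5) conditionally on $\omega'$, and then average over $\omega'$. For every $p$,
$$\big\|\Xi-\omega_{z_*}-\mathbb E[\Xi\,|\,\omega']\big\|_{L^p}\le C_p\kappa^{-\delta}\log\kappa .$$
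Let $\omega''$ be a further independent completion of the signs in $\mathcal K$. The same estimate holds for the pair $(\omega'',\omega')$, with the same conditional expectation. Therefore
$$\big|\Xi(\omega,\omega')-\Xi(\omega'',\omega')+\omega''_{z_*}-\omega_{z_*}\big|\le\tfrac12 \tag{6.1}$$
outside an event of negligible probability.

Let $\mathcal E$ be the event on which Lemma 2.2 holds, and on which (6.1) and the bounds $\|f_i\|_2\preceq1$ hold for all $z_*\in\mathcal Z$. It depends on $\omega$ and on the auxiliary signs, and its complement has negligible probability.

Let $\mathsf P$ be the projection defined in Appendix B. Suppose that we are given any operator $\widehat{\mathcal M}$ with
$$\|\widehat{\mathcal M}-\mathsf P\mathcal M_\omega\mathsf P\|\le\kappa^{-3}. \tag{6.2}$$
Treat the sites of $\mathcal Z$ in order of increasing $|z_*|$. If the earlier signs have been found correctly, then $\omega'$, $\omega''$, the $f_i$ and $\Xi(\omega'',\omega')$ are known. On $\mathcal E$, Lemma B.1 evaluates $\Xi(\omega,\omega')$ with error $\preceq\lambda^{-1}\kappa^{-1}$, which is less than $1/4$. By (6.1), rounding gives $\omega_{z_*}$. By induction, all signs in $\mathcal Z$ are recovered on $\mathcal E$, for every $\widehat{\mathcal M}$ satisfying (6.2).

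By Fubini's theorem, we can fix the auxiliary signs so that the corresponding section $\mathcal G_\kappa$ of $\mathcal E$ has a complement of negligible probability. Let $\omega,\tilde\omega\in\mathcal G_\kappa$ satisfy $\|\mathcal M_\omega-\mathcal M_{\tilde\omega}\|\le\kappa^{-3}$. Then $\widehat{\mathcal M}=\mathsf P\mathcal M_\omega\mathsf P$ satisfies (6.2) for both media, so their signs agree on $\mathcal Z$. This proves Theorem 1.1.

For Theorem 1.2, take $\widehat{\mathcal M}=\mathsf P(Y+\mathcal M_0)\mathsf P$. The rank of $\mathsf P$ is $O(\kappa^{14})$. Outside an event of negligible probability, the projected noise therefore has Hilbert–Schmidt norm $O(\varepsilon\kappa^{14})$, and (6.2) holds. Hence there is an estimator of the signs in $\mathcal Z$ with negligible error probability $p_\kappa$.

Let $\pi_Y$ be the posterior mass function of these signs. Then $\mathbb E\max\pi_Y\ge1-p_\kappa$. The expectation in Theorem 1.2 equals $\mathbb E\sum\pi_Y^2$, which is at least $(1-p_\kappa)^2$. □

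## A. Optimality of the aperture

*Proof of Theorem 1.3.* Here $V$ is the untruncated potential in $\Omega$. Let $u_g^0$ be the solution of the exterior problem with $V=0$. Take a smooth function $\chi$, with uniformly bounded derivatives, that vanishes within distance $1/3$ of $O$ and equals $1$ beyond distance $2/3$. Then $\chi=1$ on every inclusion, and
$$\chi u_g^0=H^{-1}\mathcal Fg,\qquad\mathcal Fg=[H,\chi]u_g^0 .$$
Let $G_\Omega$ be the resolvent of $H-V$ in $\Omega$ with homogeneous impedance condition, so that $\|G_\Omega\|\le1/\eta$. Green's formula gives
$$\mathcal M_\omega-\mathcal M_0=i\,\mathcal F^{\mathsf T}H^{-1}(V+VG_\Omega V)H^{-1}\mathcal F. \tag{A.1}$$
The Born model omits the term $VG_\Omega V$.

The function $\mathcal Fg$ is supported in $O(\rho^2)$ unit cubes. By interior regularity, $\|\mathcal Fg\|_{H^m}\le C_m\kappa\|g\|$ for every $m$. Piecewise polynomial approximation bounds the singular values of $\mathcal F$ by $s_j\le C_m\kappa(j/\rho^2)^{-m/3}$.

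Fix $\zeta>0$. Up to a negligible Hilbert–Schmidt error, $\mathcal F$ then has rank at most $\rho^2\kappa^\zeta$. Hence the operators (A.1) are polynomially bounded in Hilbert–Schmidt norm, and they lie within negligible distance of a fixed space of dimension $n\le\rho^4\kappa^{2\zeta}$.

In the Born model the same holds with $n\le\rho^3\kappa^{4\zeta}$. To see this, write the kernel of $H^{-1}VH^{-1}$ on $B_{2\rho}\times B_{2\rho}$ as $\int V(x)\mathsf k_x\,dx$, where
$$\mathsf k_x(y,y')=\frac{e^{ik_0(|x-y|+|x-y'|)}}{16\pi^2|x-y||x-y'|},\qquad k_0^2=1+i\eta .$$
The inclusions that meet $B_{10\rho}$ contribute $O(\rho^3)$ dimensions. Those beyond distance $\kappa^2$ contribute a negligible term. In between, the derivatives of order $m$ of $x\mapsto e^{-2ik_0|x|}\mathsf k_x$ are bounded by $C_m(\rho/|x|)^m$. Use Taylor polynomials on cubes of side comparable to $\kappa^{-\zeta}|x|/\rho$. There are $O(\rho^3\kappa^{3\zeta}\log\kappa)$ such cubes, and a fixed degree gives any prescribed polynomial accuracy.

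A complex Gaussian channel with signal $s$ carries at most $\log(1+\mathbb E|s|^2/\varepsilon^2)$ units of information. Sum this bound in an orthonormal basis adapted to the approximating space. The mutual information then satisfies $I(\omega;Y)\le C_An\log\kappa+1$. By Pinsker's inequality and the independence of the signs,
$$\tfrac12\sum_{z\in\mathcal Z}\mathbb E\big|\mathbb E[\omega_z|Y]\big|^2\le\sum_{z\in\mathcal Z}I(\omega_z;Y)\le I(\omega;Y).$$
Since $|\mathcal Z|\asymp\kappa^3$ and $\zeta$ is arbitrary, the two estimates follow. For the last assertion, note that the probability of guessing $\omega_z$ differs from $\frac12$ by at most $\frac12\mathbb E|\mathbb E[\omega_z|Y]|$. □

## B. The impedance boundary value problem

In the rescaled variables, the weak form of (1.1) is
$$\mathfrak a(u,v):=\int_\Omega\big(\nabla u\cdot\nabla\bar v-(1+i\eta+V)u\bar v\big)-i\int_{\partial O}u\bar v=\int_{\partial O}g\bar v .$$
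We have
$$-\operatorname{Im}\mathfrak a(u,u)=\eta\|u\|_{L^2(\Omega)}^2+\|u\|_{L^2(\partial O)}^2 .$$
Together with the real part, this makes $\mathfrak a$ coercive, so the Lax–Milgram theorem gives a unique solution. It satisfies $\|u\|_{L^2(\partial O)}\le\|g\|$ and $\|u\|_{L^2(\Omega)}\le\eta^{-1/2}\|g\|$. Thus $\mathcal M_\omega g=g+iu|_{\partial O}$ has norm at most $2$. It is symmetric for the bilinear pairing on $\partial O$.

Divide the faces of $O$ into squares of side comparable to $\kappa^{-6}$. Let $\mathsf P$ be the orthogonal projection onto the functions that are constant on each square. Its rank is $O(\kappa^{14})$.

For $u\in H^2(O)$, put $g_u=\partial_\nu u-iu$. The trace theorem on each face gives
$$\|g_u\|+\|\partial_\nu u\|\lesssim\|u\|_{H^2(O)},\qquad\|(1-\mathsf P)g_u\|\lesssim\kappa^{-3}\|u\|_{H^2(O)}. \tag{B.1}$$

**Lemma B.1.** *Suppose that the bounds of Lemma 2.2 and the estimate (6.2) hold. Given $f\in L^2(O)$, one can determine from $\widehat{\mathcal M}$ and the auxiliary signs in $O$ a function $u$ with*
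$$\|u-Gf\|_{L^2(O)}\lesssim\kappa^{-1}\|f\|_2 .$$

*Proof.* We may use the untruncated resolvent, since the difference is negligible. Let $\|f\|_2=1$. By (2.1), Lemma 2.2 and elliptic regularity, $\|Gf\|_{H^2(O)}\preceq\rho$. This is $o(\kappa)$ for small $\delta$. Also $\partial_\nu Gf=\mathcal M_\omega g_{Gf}$. By (B.1) and (6.2), the restriction of $Gf$ to $O$ therefore belongs to the closed convex set defined by
$$(H-V)u=f\ \text{ in }O,\qquad\|u\|_{H^2(O)}\le\kappa,\qquad\|\mathsf P\partial_\nu u-\widehat{\mathcal M}g_u\|\le\kappa^{-2}.$$
Let $u$ be the element of least norm in this set.

Take $v=G\tilde f$, where $\tilde f\in L^2(O)$ has norm one. Green's formula in $O$ and the symmetry of $\mathcal M_\omega$ give
$$\Big|\int_O(u-Gf)\tilde f\Big|=\Big|\int_{\partial O}g_v\,(\partial_\nu u-\mathcal M_\omega g_u)\Big| .$$
Replace $g_v$ and $g_u$ by their projections. By (B.1), (6.2) and the constraints on $u$, the right side is $O(\kappa^{-2}\|v\|_{H^2(O)})=O(\kappa^{-1})$. Taking the supremum over $\tilde f$ proves the lemma. □
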